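# Worst-case limits of non-convex minimization for compressed sensing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Compressed sensing; Non-convex penalty; Two-level ℓ₁-norm; Null space property; Hardness of approximation

## Abstract

Non-convex penalties are used to obtain sparser solutions than ℓ₁ minimization gives. We study how well they can be minimized in polynomial time on arbitrary systems of $m$ linear equations. For the two-level ℓ₁-norm, with a fixed weight $\rho\in(0,1)$ on the $K$ largest components, ℓ₁ minimization has approximation ratio $(1-(1-\rho)K/m)/\rho$. When $K$ grows regularly with $m$, we prove that no constant-factor improvement is possible. This holds for $K\ge m^c$ if P ≠ NP, and for unbounded $K\le m^{1-c}$ if Clique has no randomized fixed-parameter algorithm. Under the second hypothesis, the ratio $m^{1-q}$ that ℓ₁ minimization attains for $\sum_i|x(i)|^q$, $0\le q<1$, is optimal up to a logarithmic factor. A similar result holds for every separable concave penalty. The main tool is a gap theorem under the same hypothesis: a matrix with a null vector of almost constant sparsity cannot be efficiently distinguished from one with the null space property of order almost $m/\log m$.

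## 1. Introduction

In compressed sensing, a sparse signal is estimated from measurements $b=\Phi x$, with $\Phi\in\mathbb R^{m\times n}$, by solving

$$\min_x\ P(x)\quad\text{s.t. }\Phi x=b. \tag{1}$$

For $P(x)=\|x\|_1$ this is a linear program. To favor sparse vectors more strongly, Huang, Liu, Shi, Van Huffel and Suykens [1] proposed the two-level ℓ₁-norm

$$L^{\rho,K}(x)=\|x\|_1-(1-\rho)\|x\|_{(K)}, \tag{2}$$

where $\|x\|_{(K)}$ is the sum of the $K$ largest values of $|x(i)|$. Its multi-level form is the non-convex sorted ℓ₁ penalty [2], and the case $\rho=0$ is the trimmed lasso [3,4]. Other common choices are the ℓ_q penalty [5], the logarithmic penalty [6] and SCAD [7].

The algorithms in [1] are local. That paper describes $\rho$ as balancing sparsity against computational cost, and it proposes global search as a further topic. This raises a basic question: how much of the improvement offered by a non-convex penalty can *any* efficient algorithm guarantee?

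Exact minimization is NP-hard for the ℓ₀ and ℓ_q penalties [8,9]. Hardness of additive approximation is known for many concave regularizers [10]. For the ℓ₀ penalty, the classical multiplicative lower bound is $2^{\log^{1-\varepsilon}n}$, assuming that NP has no quasi-polynomial algorithms [11–13]. Constant-factor parameterized hardness is known for the related problems on codes and lattices [14]. These results do not identify the best approximation ratio.

We show that, in terms of $m$, the best ratio is essentially that of ℓ₁ minimization. Most of the results use the following standard hypothesis. It is the randomized form of FPT ≠ W[1], and it follows from the randomized exponential time hypothesis [15].

**Hypothesis (H).** No randomized algorithm decides whether an $N$-vertex graph has a $k$-clique in time $f(k)N^{O(1)}$ with $f$ computable.

The results are summarized below. Here $g$ is any efficiently computable function increasing to infinity, however slowly, and $c,\varepsilon>0$ and $\rho\in(0,1)$ are fixed. The parameter $K=K(m)$ is efficiently computable and increases in steps of at most one. In the last row, $t=t(m)$ is the least ℓ₁-norm of a solution and can be any efficiently computable scale.

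| Penalty | Ratio $R$ of ℓ₁ minimization | Impossible ratio | Assumption |
|---|---|---|---|
| Two-level, $m^c\le K\le m$ | $(1-(1-\rho)K/m)/\rho$ | $(1-\varepsilon)R$ | P ≠ NP |
| Two-level, unbounded $K\le m^{1-c}$ | $(1-(1-\rho)K/m)/\rho$ | $(1-\varepsilon)R$ | (H) |
| ℓ₀ | $m$ | $R/g(m)$ | (H) |
| $\sum_i\lvert x(i)\rvert^q$, $0<q<1$ | $m^{1-q}$ | $R/(g(m)\log m)^{1-q}$ | (H) |
| $\sum_i p(\lvert x(i)\rvert)$, $p$ concave and non-decreasing | $m\,p(t/m)/p(t)$ | $R/(g(m)\log m)$ | (H) |

For the values $\rho=1/10$ and $K\approx m/3$ suggested in [1], the threshold is 7. All of these statements concern worst-case matrices. In the results under (H), $n$ is not bounded by a fixed power of $m$.

The results under (H) come from a gap theorem for the null space property. Computing the null space constant is NP-hard [16], and so is approximate certification of the restricted isometry property [17]. Our gap separates dependence among $g(m)$ columns from the null space property of order $m/(g(m)\log m)$.

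The proof starts from Lin's theorem on approximating Clique [18]. Creating gaps through short fingerprints of a solution is an idea used for parameterized set cover [19,20]. Expanders with the null space property come from [21], and the closure argument in Lemma 3 is familiar from proof complexity [22]. The new step is a linear system on products of fingerprints, which remains sound for real solutions of arbitrary sign and size. The NP-hardness proof follows the use of smooth label cover [23] with linear constraints in [24,25].

Section 2 gives the upper bounds, and Section 3 proves the gap theorem. The lower bounds on the ratios are derived in Section 4. Section 5 lists open questions.

## 2. Non-convex penalties and ℓ₁ minimization

### 2.1. Sparsity penalties

**Definition 1** (*sparsity penalty*). A sparsity penalty is a function $P$ of the magnitudes of a finitely supported vector that is permutation invariant, concave and non-decreasing in those magnitudes, with $P(0)=0$. We write $P_s(t)$ for its value at a vector with $s$ entries equal to $t/s$ and all other entries zero.

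The class contains $\sum_i p(|x(i)|)$ for every concave non-decreasing $p$ with $p(0)=0$, including $\|x\|_0$. It also contains (2) and its multi-level forms, since these are minima of weighted ℓ₁-norms. The penalty may depend on $m$.

**Lemma 1.** *Let $P$ be a sparsity penalty and $\|x\|_1=t$.*

*(a) If $\|x\|_0\le s$, then $P(x)\le P_s(t)$.*

*(b) If $\|x\|_\infty\le t/s$, then $P(x)\ge P_s(t)$.*

*(c) If $\|x\|_{(s)}\le\varepsilon t$ with $\varepsilon\le1/2$, then $P(x)\ge(1-\varepsilon)P_s(t)$.*

**Proof.** For (a), average $|x|$ over all permutations of $s$ coordinates containing its support, and use concavity.

For (b), the polytope $\{z:0\le z(i)\le t/s,\ \sum_i z(i)=t\}$ contains $|x|$. Each of its vertices has $s$ entries equal to $t/s$, so concavity applies again.

For (c), delete the $s$ largest entries. The remaining vector has norm $t'\ge(1-\varepsilon)t$ and entries of magnitude at most $\varepsilon t/s\le t'/s$. Monotonicity, part (b) and concavity give $P(x)\ge P_s(t')\ge(1-\varepsilon)P_s(t)$. □

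### 2.2. Approximation ratio of ℓ₁ minimization

An algorithm has *ratio* $\alpha(m)$ if, for every consistent rational system with $m$ equations, it returns a solution whose penalty is at most $\alpha(m)$ times the optimum of (1).

Adding a new unknown together with the equation that sets it to zero changes no penalty. We call this *padding*. Dependent equations can be replaced in this way, so all our lower bounds also hold for matrices of full row rank.

**Theorem 1.** *Let $\hat x$ be a basic optimal solution of the ℓ₁ minimization problem, and let $t=\|\hat x\|_1$. Then $P(\hat x)\le P_m(t)$, while every solution $x$ satisfies $P(x)\ge P_1(t)$.*

**Proof.** A basic solution has at most $m$ nonzero entries, so Lemma 1(a) gives the first bound. Every solution has $\|x\|_1\ge t$, so Lemma 1(b) with $s=1$ gives the second. □

Evaluating $P_m(t)/P_1(t)$ gives the second column of the table. In particular, for $1\le K\le m$ the ratio for the two-level ℓ₁-norm is

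$$R_{\rho,K}(m)=\frac{1-(1-\rho)K/m}{\rho}. \tag{3}$$

## 3. Hardness based on null space property

### 3.1. Expanding hash families

Write $[B]=\{1,\dots,B\}$. Given maps $h_1,\dots,h_D:V\to[B]$, call the elements of $\mathcal C=[D]\times[B]$ *cells*, and put

$$\Gamma(u)=\{(j,h_j(u)):j\in[D]\},\qquad \Gamma(U)=\bigcup_{u\in U}\Gamma(u).$$

Throughout, $0<\delta\le1/3$ and $\delta D$ is an integer. Logarithms are natural.

**Definition 2** (*expanding family*). The family is $(s,\delta)$-expanding if $|\Gamma(U)|\ge(1-\delta)D|U|$ whenever $|U|\le s$.

The next two lemmas are standard in substance [21,22]. We prove them in the form needed here.

**Lemma 2.** *If $(\delta B/(es))^{\delta D}\ge20|V|$, then independent uniformly random maps are $(s,\delta)$-expanding with probability at least $18/19$.*

**Proof.** Fix $U$ of size $i\le s$ and reveal its $Di$ hash values one at a time. Each repeats an earlier value of the same map with conditional probability at most $s/B$. Failure requires at least $\delta Di$ repetitions, which has probability at most

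$$\binom{Di}{\delta Di}\Big(\frac sB\Big)^{\delta Di}\le\Big(\frac{es}{\delta B}\Big)^{\delta Di}\le(20|V|)^{-i}.$$

A union bound over $U$ gives $\sum_{i\ge1}20^{-i}=1/19$. □

Expansion allows the members of any small set to be recognized from most of their cells.

**Lemma 3.** *Suppose the family is $(2s,\delta)$-expanding.*

*(a) For every $U_0\subseteq V$ with $|U_0|\le s$, there are a set $U\supseteq U_0$ and a labeling $\lambda:\mathcal C\to U\cup\{*\}$ with the following property. Put $\lambda(u)=u$ for $u\in U$ and $\lambda(u)=*$ for $u\in V\setminus U$. Then, for every $u\in V$, at most $2\delta D$ cells of $\Gamma(u)$ have a label different from $\lambda(u)$.*

*(b) Let $H$ be the matrix whose column $u$ is the indicator of $\Gamma(u)$. Then $Hz=0$ implies $\|z\|_{(s)}\le3\delta\|z\|_1$.*

**Proof.** (a) We may assume that $U_0$ is nonempty. Start with $U=U_0$. While some $u\notin U$ has more than $2\delta D$ cells in $\Gamma(U)$, add it to $U$. If $|U_0|$ additions were made, we would have $|U|=2|U_0|\le2s$ and

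$$|\Gamma(U)|<D|U_0|+(1-2\delta)D|U_0|=(1-\delta)D|U|,$$

contrary to expansion. Hence the process stops with $|U|<2s$.

By expansion and Hall's theorem, there are disjoint sets $C_u\subseteq\Gamma(u)$, $u\in U$, each of size $(1-\delta)D$. Label the cells of $C_u$ by $u$, and all remaining cells by $*$. An element of $U$ then has at most $\delta D$ wrongly labeled cells. The wrongly labeled cells of any other element lie in $\Gamma(U)$, so there are at most $2\delta D$ of them.

(b) Apply (a) to the indices of the $s$ largest magnitudes of $z$. For a cell $r\in C_u$, row $r$ of $Hz=0$ gives

$$|z(u)|\le\sum_{v\ne u:\ r\in\Gamma(v)}|z(v)|.$$

The cell $r$ is wrongly labeled for every $v$ in this sum. Summing over $u\in U$ and $r\in C_u$ therefore yields $(1-\delta)D\|z_U\|_1\le2\delta D\|z\|_1$. Since $\delta\le1/3$, the claim follows. □

### 3.2. Linear system for a graph

Let $G$ be a graph on a set $V$ of $N\ge400$ vertices. Let $k\ge3$, $Q=\binom k2$ and $0<\varepsilon\le1/2$.

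A *fingerprint* of $(u_1,\dots,u_k)$ is a choice of one cell from each $\Gamma(u_a)$. We choose the hash range so that, for fixed $k$, there are only $O(N)$ fingerprints. Each unknown records one edge in full and the other $k-2$ vertices only through their cells.

**Algorithm 1.** Construction of the matrix $A$.

- Set $\delta:=1/\lceil14k^2/\varepsilon\rceil$, $S:=\lceil N^{1/(2k)}\rceil$, $D:=3k/\delta$ and $B:=11S^2/\delta$.
- Draw $D$ random maps $V\to[B]$. They define $\mathcal C$ and $\Gamma$. Put $\Omega:=\mathcal C^k$.
- Set $D':=\lceil\log(20|\Omega|)\rceil/\delta$ and $B':=16D^2S/\delta$. Draw $D'$ random maps $\Omega\to[B']$, and let $H$ be their matrix as in Lemma 3(b).
- Introduce an unknown $x(i)$ for each index $i=(\pi,u,v,\tau)$. Here $\pi=(a,b)$ with $1\le a<b\le k$ is the *type* of $i$, $(u,v)$ is an ordered pair of adjacent vertices, and $\tau\in\mathcal C^{[k]\setminus\{a,b\}}$.
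- Associate with $i$ the following set of $D^2$ fingerprints:
$$F_i:=\{\sigma\in\Omega:\ \sigma_a\in\Gamma(u),\ \sigma_b\in\Gamma(v),\ \sigma_j=\tau_j\text{ for }j\ne a,b\}.$$
- For each type $\pi$, define the vector
$$T_\pi(x):=D^{-2}\sum_{i\text{ of type }\pi}x(i)\,\mathbf 1_{F_i}\in\mathbb R^\Omega.$$
- Return the matrix $A$ of the homogeneous equations $HT_\pi(x)=HT_{(1,2)}(x)$, $\pi\ne(1,2)$.

Call the outcome *good* if the first family is $(4S,\delta)$-expanding and the second is $(2D^2S,\delta)$-expanding. Lemma 2 applies to both, because

$$\Big(\frac{11S}{4e}\Big)^{3k}\ge N^{3/2}\ge20N,\qquad \Big(\frac8e\Big)^{\delta D'}\ge20|\Omega|.$$

The outcome is thus good with probability at least $17/19$.

Denote the number of rows of $A$ by $m-1=(Q-1)D'B'$. Since $S^{2k}\le4^kN$, there is a computable constant $C=C(k,\varepsilon)$ such that

$$|\Omega|\le CN,\qquad n\le CN^3,\qquad S\le m\le CS\log S. \tag{4}$$

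For fixed $\varepsilon$, the construction takes time $f(k)N^{O(1)}$ with $f$ computable.

**Lemma 4.** *If $G$ has a $k$-clique, then $\ker A$ contains a zero-one vector with exactly $QD^{k-2}$ ones.*

**Proof.** Let $u_1,\dots,u_k$ form a clique. For each $\pi=(a,b)$, set $x(\pi,u_a,u_b,\tau)=1$ for all $\tau\in\prod_{j\ne a,b}\Gamma(u_j)$. Set all other entries to zero. Then every $T_\pi(x)$ equals $D^{-2}$ times the indicator of $\prod_j\Gamma(u_j)$. □

The converse direction is the central step.

**Lemma 5.** *Suppose the outcome is good and every clique of $G$ has at most $\gamma k$ vertices, where $\gamma^2\le\varepsilon/2$. Then $\|x\|_{(S)}\le\varepsilon\|x\|_1$ for every $x\in\ker A$.*

**Proof.** Normalize $\|x\|_1=1$ and fix a set $I$ of at most $S$ indices. Let $x_\pi$ be the part of $x$ of type $\pi$, and write $T_\pi=T_\pi(x)$.

At most $2S$ vertices occur in the indices of $I$. Apply Lemma 3(a) to these vertices, obtaining $U$ and $\lambda$. Put

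$$\Sigma=\bigcup_{i\in I}F_i,\qquad \Sigma_{(a,b)}=\{\sigma\in\Sigma:\lambda(\sigma_a)\ne *,\ \lambda(\sigma_b)\ne *\}.$$

For any index $i=((a,b),u,v,\tau)$, call $\sigma\in F_i$ *faithful to $i$* if $\lambda(\sigma_a)=\lambda(u)$ and $\lambda(\sigma_b)=\lambda(v)$. At most $4\delta D^2$ points of $F_i$ are not faithful to $i$. Define $T'_\pi$ like $T_\pi$, but with each $F_i$ replaced by its faithful points. Then

$$\|T_\pi\|_1\le\|x_\pi\|_1,\qquad\|T'_\pi\|_1\le\|x_\pi\|_1,\qquad\|T_\pi-T'_\pi\|_1\le4\delta\|x_\pi\|_1. \tag{5}$$

We first show that the entries in $I$ cannot cancel in $T'_\pi$. Suppose $\sigma$ is faithful to $i=(\pi,u,v,\tau)\in I$. Since $u,v\in U$, we have $\sigma\in\Sigma_\pi$. The labels of $\sigma$ determine $u$ and $v$, and its other coordinates determine $\tau$. So $\sigma$ is faithful to no other index of type $\pi$, and $T'_\pi(\sigma)=x(i)/D^2$. Consequently,

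$$(1-4\delta)\|x_I\|_1\le\sum_\pi\sum_{\sigma\in\Sigma_\pi}|T'_\pi(\sigma)|. \tag{6}$$

Next, the vectors $T'_\pi$ nearly agree on $\Sigma$. Indeed, $T_\pi-T_{\pi'}\in\ker H$ and $|\Sigma|\le D^2S$. Lemma 3(b) and (5) give

$$\sum_{\sigma\in\Sigma}|T'_\pi(\sigma)-T'_{\pi'}(\sigma)|\le7\delta\big(\|x_\pi\|_1+\|x_{\pi'}\|_1\big). \tag{7}$$

Let $w(\sigma)=\min_\pi|T'_\pi(\sigma)|$. By (5), $Q\sum_\sigma w(\sigma)\le1$. Also,

$$|T'_\pi(\sigma)|\le w(\sigma)+\sum_{\pi'}|T'_\pi(\sigma)-T'_{\pi'}(\sigma)|. \tag{8}$$

Suppose that $w(\sigma)>0$. Then, for every type $(a,b)$, the point $\sigma$ is faithful to some index of that type. If $\lambda(\sigma_a)$ and $\lambda(\sigma_b)$ both differ from $*$, they are the two vertices of that index and hence are adjacent. The labels of $\sigma$ other than $*$ are therefore distinct and form a clique. There are at most $\gamma k$ of them, so $\sigma$ belongs to at most $\gamma^2Q$ of the sets $\Sigma_\pi$.

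Substituting (8) into (6), and summing (7) over $\pi$ and $\pi'$, we obtain

$$(1-4\delta)\|x_I\|_1\le\gamma^2Q\sum_\sigma w(\sigma)+14Q\delta\le\gamma^2+14Q\delta.$$

Since $\|x_I\|_1\le1$ and $14Q+4\le7k^2$, it follows that $\|x_I\|_1\le\gamma^2+7k^2\delta\le\varepsilon$. □

### 3.3. Gap theorem

We use the following theorem of Lin [18]. For every fixed $\gamma\in(0,1)$, Clique has a fixed-parameter reduction to the problem of distinguishing graphs with a $k$-clique from graphs whose cliques all have at most $\gamma k$ vertices.

A *growth function* is a non-decreasing, unbounded, positive integer function $g(m)$ that is computable in time polynomial in $m$. Put

$$S_g(m)=\Big\lceil\frac{m}{g(m)\log m}\Big\rceil.$$

**Theorem 2.** *Assume (H). Fix $\varepsilon\in(0,1/2]$ and a growth function $g$. No randomized polynomial-time algorithm, given $A\in\mathbb Q^{(m-1)\times n}$, distinguishes the following cases.*

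*(Y) $\ker A$ contains a nonzero zero-one vector with at most $g(m)$ ones.*

*(N) Every $x\in\ker A$ satisfies $\|x\|_{(S_g(m))}\le\varepsilon\|x\|_1$.*

**Proof.** Take an instance $(G,k)$ of Lin's problem with $\gamma^2\le\varepsilon/2$. We may assume $k\ge3$. Add isolated vertices until $N\ge400$ and

$$g\big(\lceil N^{1/(2k)}\rceil\big)\ge\max\{C,\ QD^{k-2}\}.$$

The number of vertices needed is a computable function of $k$. Now run Algorithm 1. By (4), we have $g(m)\ge QD^{k-2}$ and $S_g(m)\le S$.

If $G$ has a $k$-clique, Lemma 4 gives (Y). In the other case, Lemma 5 gives (N) with probability at least $17/19$. A polynomial-time test, with its error reduced by repetition, would thus solve Lin's problem in randomized time $f(k)N^{O(1)}$. This contradicts (H). □

For $\varepsilon<1/2$, case (N) is the null space property of order $S_g(m)$, so ℓ₁ minimization recovers every $S_g(m)$-sparse signal from its measurements by $A$. In case (Y), no decoder recovers all $g(m)$-sparse signals.

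## 4. Optimal approximation ratios

### 4.1. General penalties

**Theorem 3.** *Assume (H). Let $P$ be a sparsity penalty, $g$ a growth function and $\varepsilon\in(0,1/2]$. Let $t=t(m)$ be a positive rational number computable in time polynomial in $m$. Suppose that, for all large $m$,*

$$\alpha(m)\,P_{g(m)}(t)<(1-\varepsilon)\,P_{S_g(m)}(t). \tag{9}$$

*Then no randomized polynomial-time algorithm has ratio $\alpha(m)$ for (1), even on systems whose least ℓ₁-norm is $t$.*

**Proof.** Given $A$ as in Theorem 2, run the supposed algorithm on the $m$ equations

$$Ax=0,\qquad\sum_i x(i)=t. \tag{10}$$

Accept if it returns a solution with $\|x\|_{(S_g(m))}>\varepsilon\|x\|_1$. In case (N), this never happens.

In case (Y), system (10) has a nonnegative $g(m)$-sparse solution, so its least ℓ₁-norm is $t$. By Lemma 1(a), the output satisfies $P(x)\le\alpha(m)P_{g(m)}(t)$. If it were rejected, Lemma 1(c) and $\|x\|_1\ge t$ would give $P(x)\ge(1-\varepsilon)P_{S_g(m)}(t)$, contrary to (9).

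For the finitely many remaining values of $m$, case (Y) can be tested by enumeration. We have thus contradicted Theorem 2. □

**Corollary 1.** *Assume (H), and let $g$ be any growth function. No randomized polynomial-time algorithm attains any of the following ratios.*

*(a) The ratio $(m/(g(m)\log m))^{1-q}$ for $\sum_i|x(i)|^q$, with fixed $0<q<1$.*

*(b) The ratio*
$$\frac{1}{g(m)\log m}\cdot\frac{m\,p(t/m)}{p(t)}$$
*for a nonzero separable sparsity penalty $\sum_ip(|x(i)|)$, on systems of least ℓ₁-norm $t$, with $t$ as in Theorem 3.*

*(c) The ratio $m/g(m)$ for $\|x\|_0$.*

**Proof.** For (a) and (b), apply Theorem 3 with $\varepsilon=1/2$ and the growth function $h=\lceil g^{1/3}\rceil$. Write $s=S_h(m)$, so that $s/h\ge m/(h^2\log m)$. In (a), $P_s(t)/P_h(t)=(s/h)^{1-q}$. In (b),

$$\frac{P_s(t)}{P_h(t)}=\frac{s\,p(t/s)}{h\,p(t/h)}\ge\frac sh\cdot\frac{p(t/m)}{p(t)}.$$

Since $g/h^2\to\infty$, condition (9) holds in both cases.

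For (c), replace $H$ in Algorithm 1 by a Vandermonde matrix with $D^2S$ rows and nodes $1,\dots,|\Omega|$. System (10), with $t=1$, now has $S\le m\le QD^2S$ equations. Lemma 4 is unchanged.

Suppose that the first hash family is expanding, all cliques have at most $\gamma k$ vertices, and $x\in\ker A$ is nonzero with support $I$ of size at most $S$. Each $T_\pi-T_{\pi'}$ is a null vector of $H$ supported on $\Sigma$, so it is zero. Hence (7) still holds. The proof of Lemma 5 then gives $\|x\|_1\le\varepsilon\|x\|_1$, which is impossible.

The optimum is therefore at most $QD^{k-2}$ in one case and greater than $S$ in the other. Add isolated vertices until $g(m)\ge Q^2D^k$. An algorithm with ratio $m/g(m)$ then separates the two cases, contrary to (H). □

Part (c) is tight. For any fixed $j$, testing all supports of size at most $j$, and otherwise returning a basic solution, gives ratio $\max\{1,m/j\}$ in polynomial time. For bounded penalties such as SCAD and capped ℓ₁, part (b) with $t=m$ shows that the best ratio is linear in $m$ up to a factor $g(m)\log m$.

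### 4.2. Systems with flat solutions

When $K$ is proportional to $m$, the exact constant in (3) requires systems whose solutions are spread evenly over almost $m$ entries. We obtain them from smooth label cover.

An instance consists of a regular graph $(V,E)$ and maps $\varphi_{e,v}:[\ell]\to[\ell']$, one for each edge $e$ and each endpoint $v$. A labeling $(a_v)$ satisfies $e=\{u,v\}$ if $\varphi_{e,u}(a_u)=\varphi_{e,v}(a_v)$. We use the following result [24]; see also [23,25].

For every $\zeta>0$, there are $\ell,\ell'$ such that it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\zeta$ of the edges. This holds for instances with two further properties.

- *Smoothness.* For each $v$ and $i\ne j$, at most a fraction $\zeta$ of the edges at $v$ have $\varphi_{e,v}(i)=\varphi_{e,v}(j)$.
- *Weak expansion.* Any fraction $\beta$ of the vertices spans at least a fraction $\beta^2/2$ of the edges.

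**Theorem 4.** *For every fixed rational $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases for a rational system of $m\ge1/\varepsilon$ equations.*

*(Y) Some solution has $\|x\|_1=1$ and $\|x\|_0\le\varepsilon m$.*

*(N) Every solution with $\|x\|_1\le1/\varepsilon$ has at least $(1-\varepsilon)m$ entries of magnitude at least $(1-\varepsilon)/m$.*

**Proof.** Set

$$\eta=\frac\varepsilon4,\quad r=\Big\lceil\frac2\varepsilon\Big\rceil,\quad M=\frac1{\varepsilon\eta^2},\quad\theta=\frac{\eta^3}{rM},\quad\Lambda=\frac{8M^2}{\theta^2},\quad\zeta=\frac{\eta^2}{8\Lambda^2},$$

and take a smooth label cover instance for this $\zeta$. Introduce vectors $y_v\in\mathbb R^\ell$ satisfying

$$\sum_iy_v(i)=1,\qquad\sum_{i\in\varphi_{e,u}^{-1}(j)}y_u(i)=\sum_{i\in\varphi_{e,v}^{-1}(j)}y_v(i) \tag{11}$$

for all vertices $v$, edges $e=\{u,v\}$ and $j\in[\ell']$. Let $m_0\ge|V|$ be the number of these equations.

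For each $v$ and each $\omega\in[r]^\ell$, introduce $J$ further unknowns, each with its own equation

$$z=r\sum_{i:\ \omega(i)=1}y_v(i). \tag{12}$$

Choose the least $J$ for which their total number $n_z=J|V|r^\ell$ satisfies $m_0\le\eta n_z$. We regard (11) and (12) as $m=m_0+n_z$ equations in the scaled vector

$$x=\Big(\frac{\eta\,y}{|V|},\ \frac{(1-\eta)z}{n_z}\Big).$$

If some labeling satisfies every edge, take each $y_v$ to be the corresponding coordinate vector. Then $\|x\|_1=1$ and $\|x\|_0=|V|+n_z/r\le\varepsilon m$. This is (Y).

Now suppose that no labeling satisfies more than a fraction $\zeta$ of the edges, and let $x$ be a solution with $\|x\|_1\le1/\varepsilon$. By Markov's inequality, all but a fraction $\eta$ of the vertices have $\|y_v\|_1\le M$. We claim that

$$V'=\{v:\ \|y_v\|_1\le M,\ \|y_v\|_\infty\ge\theta\}$$

has fewer than $\eta|V|$ elements.

Suppose otherwise. For $v\in V'$, define

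$$c_{e,v}=\sum_{i\ne j:\ \varphi_{e,v}(i)=\varphi_{e,v}(j)}|y_v(i)\,y_v(j)|,$$

where the sum is over ordered pairs. By smoothness, its mean over the edges at $v$ is at most $\zeta M^2$. It therefore exceeds $\theta^2/8$ on at most a fraction $\zeta\Lambda$ of those edges. By regularity and weak expansion, at least a fraction $\eta^2/2-2\zeta\Lambda\ge\eta^2/4$ of all edges lie inside $V'$ and have $c_{e,v}\le\theta^2/8$ at both endpoints.

Take such an edge $\{u,v\}$ and a label $i$ with $|y_u(i)|\ge\theta$. The other labels of $u$ with the same image have total magnitude at most $\theta/16$. The corresponding sum in (11) thus has magnitude at least $\theta/2$. On the side of $v$, the squares of its terms add up to at least $\theta^2/4-\theta^2/8$, so one term has magnitude at least $\theta^2/(8M)$.

For each $v\in V'$, choose a label uniformly and independently among those with $|y_v(i)|\ge\theta^2/(8M)$. There are at most $\Lambda$ such labels. The expected fraction of satisfied edges is at least $\eta^2/(4\Lambda^2)>\zeta$. This contradiction proves the claim.

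At least a fraction $1-2\eta$ of the vertices therefore have $\|y_v\|_2^2\le M\theta=\eta^3/r$. For such a vertex and uniform $\omega$, the value (12) has mean 1 and variance $(r-1)\|y_v\|_2^2\le\eta^3$. By Chebyshev's inequality, it is at least $1-\eta$ with probability at least $1-\eta$.

Hence at least $(1-3\eta)n_z\ge(1-\varepsilon)m$ entries of $x$ are at least $(1-\eta)^2/n_z\ge(1-\varepsilon)/m$. This is (N). □

### 4.3. Threshold for two-level ℓ₁-norm

**Theorem 5.** *Fix $\rho,\varepsilon,c\in(0,1)$. Let $K(m)$ be an integer function, computable in time polynomial in $m$, with $1\le K(m)\le m$ and $K(m)\le K(m+1)\le K(m)+1$. No polynomial-time algorithm minimizes $L^{\rho,K(m)}$ subject to $\Phi x=b$ with ratio $(1-\varepsilon)R_{\rho,K}(m)$ in either of the following cases.*

*(a) $K(m)\ge m^c$ for all large $m$, and P ≠ NP.*

*(b) $K$ is unbounded, $K(m)\le m^{1-c}$ for all large $m$, and (H) holds.*

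**Proof.** (a) Take a system from Theorem 4 with parameter $\varepsilon'<\rho\varepsilon/4$, and let $m_1$ be its number of equations. Pad it to the least $m\ge m_1$ with $K(m)\ge\varepsilon'm_1$. This $m$ is polynomial in $m_1$. Either $m=m_1$, or $K(m)\le\varepsilon'm_1+1\le2\varepsilon'm_1$. Write $K=K(m)$ and $R=R_{\rho,K}(m)$, and note that $\rho\le\rho R\le1$.

In case (Y), the optimum is at most $\rho$. The supposed algorithm then returns a value at most $(1-\varepsilon)\rho R$.

In case (N), a solution with $\|x\|_1>1/\varepsilon'$ has penalty at least $\rho/\varepsilon'\ge\rho R$. By monotonicity, every other solution satisfies

$$L^{\rho,K}(x)\ge\frac{1-\varepsilon'}{m_1}\Big((1-\varepsilon')m_1-(1-\rho)K\Big)\ge1-(1-\rho)\frac K{m_1}-2\varepsilon'.$$

In both alternatives for $m$, the right side is at least $\rho R-4\varepsilon'>(1-\varepsilon)\rho R$. The algorithm would thus distinguish (Y) from (N).

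(b) Take $g(m)=\min\{K(m),\lceil\log(m+1)\rceil\}$ and $P=L^{\rho,K(m)}$. Then $P_{g(m)}(1)=\rho$. Since $K(m)/S_g(m)\to0$, we also have $P_{S_g(m)}(1)\to1$. Apply Theorem 3 with $t=1$ and with $\varepsilon/2$ in place of $\varepsilon$. □

Some growth of $K$ is necessary. If $K$ is bounded, solving one weighted ℓ₁ problem for each of the $\binom nK$ index sets finds the global minimum in polynomial time.

Theorem 4 also settles the multi-level case with proportional levels. Give the $i$th largest magnitude the weight $w(i/m)$, where $w$ is fixed, bounded, non-decreasing and continuous at zero, with $w(0)>0$. The optimum is at most $w(\varepsilon)$ in case (Y). In case (N), it is at least

$$\min\Big\{\frac{w(0)}\varepsilon,\ (1-\varepsilon)\int_0^{1-\varepsilon}w(s)\,ds\Big\}.$$

Letting $\varepsilon\to0$ shows that every constant ratio below $w(0)^{-1}\int_0^1w(s)\,ds$ is NP-hard. By Theorem 1, ℓ₁ minimization attains this value as $m\to\infty$.

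## 5. Conclusion and further study

Under the stated complexity assumptions and growth conditions, a single linear program attains the best worst-case ratio for the two-level ℓ₁-norm. Under (H), it is also nearly optimal for every separable concave penalty. A polynomial-time global search with a substantially better guarantee must therefore use additional structure in the matrix or the signal. This is consistent with the gains observed in [1] for Gaussian matrices, to which our lower bounds do not apply.

Three questions remain open here. For $0<q<1$, the upper and lower bounds differ by about $(\log m)^{1-q}$. We do not know whether a comparable polynomial gap in $m$ follows from P ≠ NP alone, with $n$ a fixed power of $m$. Finally, an analogue of Theorem 2 for the restricted isometry property would be of interest.
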